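# The Reward Gap in Federated Learning Is Logarithmic in Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-time model rewards incentivize clients in federated learning (FL) by giving better models to those who contribute more. However, a client must compute on what it is shown, and it can keep everything that it sees. We determine how much better the best model can be than a model that the other clients can recover. Consider smooth, strongly convex losses and a group of clients of total weight $w$ that uploads $B$ bits. The group may turn its transcript into $M$ candidate models and keep the best one. For a fixed condition number, $B$ above a polynomial threshold and $2^{12}B\le M\le e^d$ in dimension $d$, the largest ratio of excess losses that any protocol can guarantee is
$$\Theta\!\left(\frac1{w^2}\cdot\frac{\ln B}{\ln(1+\ln M/\ln B)}\right).$$
The impossibility part allows arbitrary messages, any number of rounds and unlimited downloads. It shows that error propagation from poorly rewarded clients is unavoidable, and that their convergence rate cannot be kept polynomially slower than the best one. We attain the bound with an algorithm that trains on decoy objectives and extrapolates. It supports any number of reward levels and resists collusion.

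## 1 Introduction

When money is unavailable, a federation can pay its clients with models. Wu et al. (2024) point out that such rewards must be differentiated *during* training, because standard FL broadcasts the best model to everyone. Their algorithm, IAFL, gives each client a share of the updates that grows with its contribution. Their analysis exposes *error propagation*: updates computed at poor models degrade the guarantee for every client. They restore convergence by occasionally sending every client a good reference model, which in turn helps free riders (Tastan et al., 2025).

This leaves the basic question open. *Can a federation use a client's data to train an accurate model while keeping that client far from the model?* Convergence bounds cannot answer it. They show that a reward is at least so good, whereas an incentive requires that the client cannot do better, even after post-processing its whole transcript. Nor does the failure of one algorithm rule out another that uses masks, subnetworks, decoys or higher-order information.

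We answer the question for all protocols. We call the ratio between the squared error at which a group of clients is held and that of the best model the *reward gap*. It is governed by
$$\Lambda(B,M)=\frac{\ln B}{\ln(1+\ln M/\ln B)},\tag{1}$$
where $B$ is the group's upload and $M$ is the number of candidate models it can compare. Two cases illustrate the result.

- If $2^{12}B\le M\le B^{O(1)}$, then $\Lambda\asymp\ln B$. So if the best model has excess loss $O(1/T)$ after $T$ rounds, a client cannot be held above $O(\ln T/T)$.
- If $M=e^d$ and $B\le e^{\sqrt d}$, then $\Lambda\asymp\ln B/\ln d$. So for a group of constant weight, a large gap $G$ costs $d^{\Theta(G)}$ bits.

In summary, we define rewards in a way that accounts for post-processing (Section 3) and give an algorithm that implements them (Section 4). We then prove its guarantee and a matching limit for every protocol (Section 5). The main tool for the limit is a dimension-free covering theorem: the points at which a Gaussian field can be predicted from $B$ bits fit into few small balls.

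## 2 Related works

**Model rewards.** Sim et al. (2020), Karimireddy et al. (2022) and Wang et al. (2024) let a coordinator degrade a trained model to a prescribed quality. Training-time schemes sparsify, rank or subsample updates, or control how often clients synchronize (X. Xu et al., 2021; Kong et al., 2022; Lin et al., 2023; Wu et al., 2024). Tastan et al. (2025) reward with subnetworks and hide intermediate models in trusted hardware. Maleki et al. (2026) analyze strategic participation with a common broadcast model. To our knowledge, no earlier work determines which reward differences are feasible over all protocols.

**Hiding the solution.** Private sequential learning and learner-private optimization hide a minimizer from an observer of the queries (Tsitsiklis et al., 2018; J. Xu et al., 2021). They count oracle queries for one-dimensional or separable problems. We count bits of arbitrary messages for general losses. Our converse starts from the principle behind lower bounds for private information retrieval: a short transcript describes few database entries, so it reveals which entry was wanted (Chor et al., 1995; Jain et al., 2002). Our entries are the correlated gradients of one smooth function, and their geometry produces (1).

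**Learning Lipschitz functions.** The closest quantitative result is by Bizeul & Klartag (2025). They prove that Hermite projection attains the minimax rate $\ln d/\ln n$ for learning a scalar Lipschitz function from $n$ noisy Gaussian samples, over a wide range of $n$. Our algorithm uses a weighted version of this estimator. Their lower bound concerns a fixed log-concave input distribution. Ours must handle any distribution that an interactive protocol can induce, as well as gradient fields of convex losses.

**Other borrowed tools.** We use objective perturbation (Chaudhuri et al., 2011), Brownian noise reduction (Whitehouse et al., 2022) and the sampling density of Cohen & Migliorati (2017). Extrapolating from perturbed problems resembles Cook & Stefanski (1994). The proofs use the extension formula of Azagra et al. (2018) and a greedy recentering step in the style of Bădoiu & Clarkson (2003).

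## 3 Notations and backgrounds

There are $N\ge2$ clients with weights $w_i>0$ that sum to one. An *instance* is a tuple of losses $F_1,\dots,F_N:\mathbb R^d\to\mathbb R$ that are $L$-smooth and $\mu$-strongly convex, with $\|\nabla F_i(0)\|\le R$. Let $\kappa=L/\mu>1$ and $F=\sum_iw_iF_i$. The letter $C$ denotes universal constants that may change between occurrences.

A model can only be withheld if something about it is unknown. We place this uncertainty in a linear term. The global objective is
$$F_U(\theta)=F(\theta)-\langle U,\theta\rangle,\qquad U\sim\mathcal N(0,\tau^2I_d),$$
where the *tilt* $U$ is known only to the server and to client $N$, a top contributor. In linear, logistic and softmax regression, labels enter the loss only through such a term.

Write $\theta^*(u)=(\nabla F)^{-1}(u)$, which is $1/\mu$-Lipschitz. We measure a model by $\operatorname{err}(\theta)=\|\nabla F(\theta)-U\|$. This is equivalent to the excess loss, since
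$$2\mu\,(F_U(\theta)-\min F_U)\le\operatorname{err}(\theta)^2\le2L\,(F_U(\theta)-\min F_U).\tag{2}$$

**Protocols.** Fix a nonempty group $S\subseteq[N-1]$, which may be a single client. Let $w=\sum_{i\in S}w_i$ and $\beta=w(\kappa-1)$. We treat $S$ as one party. The server and the remaining clients form another party, the *outside*.

In a protocol with *upload* $B$, the outside sends an arbitrary message and $S$ replies with one bit, $B$ times. The outside may then send a last message, and it privately outputs the best model $\hat\theta$. Both parties may randomize. The transcript is denoted by $\Pi$. After padding, this covers every FL algorithm in which $S$ sends at most $B$ bits.

**Definition 1 (Reward gap).** A protocol is *$\varepsilon$-accurate* if $\mathbb E\operatorname{err}(\hat\theta)^2\le\varepsilon^2$ on every instance. It *$(r,M)$-withholds from $S$* if, on every instance, every list of $M$ models computed from $\Pi$ and $F_1,\dots,F_N$ contains a model with $\operatorname{err}\le r$ with probability at most $1/2$. For a given $r>0$, $\operatorname{Gap}(B,M)$ is the supremum of $r^2/\varepsilon^2$ over protocols with upload $B$ that have both properties.

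Keeping the best of $M$ models is the same as receiving $\log_2M$ bits of arbitrary advice, for example from validation or from deployment. Our condition $M\ge2^{12}B$ grants the group only $12+\log_2B$ such bits.

**Remark 1.** Some lower bound on $M$ is needed. If $B$ pays for $4M$ training runs, the server can hide $U$ among $4M-1$ fresh tilts and train on all of them, in the spirit of Tsitsiklis et al. (2018). For large $\tau$ this meets Definition 1, although the group has been handed the best model.

## 4 Federated learning with decoy extrapolation

The main idea is to train only on objectives that a client could have generated from its own reward. From these runs the server learns to predict that client's gradient at the true optimum. The prediction then stands in for the client when better models are trained.

### 4.1 Reward mechanism

Any contribution measure may be used to assign *levels* $r_1\ge\dots\ge r_J>0$ to clients $1,\dots,J$, where $J\le N-1$. A smaller level is a better reward. The other clients have level $0$.

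Let $2\le M\le e^d$, $n=\lceil\ln M\rceil$ and $\sigma_j=13r_j/\sqrt n$, and assume $\sigma_1\le\tau$. Identify $\mathbb R^n$ with the first $n$ coordinates of $\mathbb R^d$. By sampling a Brownian bridge, the server obtains a standard Brownian motion $W$ in $\mathbb R^n$ with $W(\tau^2)=(U_1,\dots,U_n)$. It defines the *hints*
$$Y_j=\big(W(\tau^2-\sigma_j^2),\,U_{n+1},\dots,U_d\big).$$
Independence of increments gives
$$U=Y_j+\sigma_jZ_j,\qquad Z_j\sim\gamma_n\text{ independent of }Y_1,\dots,Y_j,\tag{3}$$
where $\gamma_n$ is the standard Gaussian measure on $\mathbb R^n$. Clients $1,\dots,j$ will together learn nothing about $U$ beyond $Y_j$.

### 4.2 Implementation of the mechanism

The server builds a predictor $P_i$ of the function
$$f_i(u)=\nabla F_i(\theta^*(u))-L\theta^*(u).$$
Given $P_1,\dots,P_{j-1}$, the routine $\mathrm{Train}_j(u)$ runs federated gradient descent from $0$ on
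$$G_j(\theta;u)=\sum_{i<j}w_i\Big(\tfrac L2\|\theta\|^2+\langle P_i(u),\theta\rangle\Big)+\sum_{i\ge j}w_iF_i(\theta)-\langle u,\theta\rangle.\tag{4}$$
Only clients $j,\dots,N$ take part, and they upload only rounded gradients. The routine returns its last iterate $\hat\theta_j(u)$ and a label $\hat f_j(u)$. The label is client $j$'s rounded gradient at that iterate minus $L\hat\theta_j(u)$. Appendix A specifies the precision and the number of steps.

Fix an integer $k\ge1$. Let $h_\nu$ be the orthonormal Hermite polynomials for $\gamma_n$, and set
$$\mathcal K(z,z')=\sum_{|\nu|<k}h_\nu(z)h_\nu(z'),\qquad Q=\binom{n+k-1}{k-1},\qquad T=2kN^2Q.$$

**Algorithm 1: Decoy extrapolation**

For stages $j=1,\dots,J$:

1. Draw independent seeds $z_0\sim\gamma_n$ and $z_1,\dots,z_T\sim Q^{-1}\mathcal K(z,z)\,\gamma_n(dz)$.
2. For $t=0,\dots,T$, run $\mathrm{Train}_j(Y_j+\sigma_jz_t)$ and record its label $y_t$.
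3. Reward client $j$ with $\theta^{(j)}=\hat\theta_j(Y_j+\sigma_jz_0)$.
4. Define
$$P_j(Y_j+\sigma_jz)=y_0+\frac QT\sum_{t=1}^T\frac{\mathcal K(z,z_t)}{\mathcal K(z_t,z_t)}(y_t-y_0).\tag{5}$$

Finally, run $\mathrm{Train}_{J+1}(U)$ and reward clients $J+1,\dots,N$ with $\hat\theta=\theta^{(J+1)}=\hat\theta_{J+1}(U)$.

## 5 Theoretical analysis

### 5.1 Performance guarantee

Let $\rho=R+\tau\sqrt d$. The following quantity is the cost of polynomially many ordinary training runs:
$$B_0(r)=CN^4\kappa d\,\ln^2\frac{2\kappa d\rho}{\min\{1,\beta\}\,r}.$$

**Theorem 1 (Performance bound).** *Let $\beta=(\kappa-1)\sum_{i\le J}w_i$. On every instance, Algorithm 1 has the following properties.*

*(a) For $j\le J$, any list of $M$ models computed jointly by clients $1,\dots,j$ contains a model with $\operatorname{err}\le r_j$ with probability at most $1/M$. This holds even if they know the instance and send arbitrary messages.*

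*(b) If all clients follow the algorithm, then for $j\le J+1$, with $r_{J+1}=0$,*
$$\big(\mathbb E\operatorname{err}(\theta^{(j)})^2\big)^{1/2}\le Cr_j+\frac{C(1+\beta)(\kappa-1)}{\sqrt k}\sum_{i<j}w_ir_i.$$

*(c) The clients upload at most $k^2Q\,B_0(r_J)$ bits in total.*

The proof is in Appendix A. The sum in (b) is the propagated error. It flows only from lower to higher contributors, and extrapolation shrinks it by a factor of $\sqrt k$. The rewards can also be paid throughout training.

**Proposition 1 (Training-time rewards).** *Repeat Algorithm 1 in epochs $t=1,2,\dots$ with prescribed levels $r_{i,t}$, reusing the same path $W$. After any epoch $t$, part (a) holds for every group $S$ at level $\min_{i\in S,\,t'\le t}r_{i,t'}$, provided this level is positive. If $\max_ir_{i,t}\to0$, every client's reward converges to $\theta^*(U)$ in mean square.*

Thus all clients reach the optimum in the limit, and no reference model is disclosed along the way.

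### 5.2 A limit for all protocols

**Theorem 2 (Error propagation is unavoidable).** *Let $d\ge1$, $B\ge2$, $M\ge2^{12}B$ and $\varepsilon>0$, and let $U$ have any distribution. For every $\varepsilon$-accurate protocol with upload $B$, there is an instance on which $S$ can compute $M$ models from $\Pi$ and its own losses such that, with probability at least $0.9$, one of them satisfies*
$$\operatorname{err}(\theta)^2\le C\,(1+1/\beta)^2\,\big(1+\Lambda(B,M)\big)\,\varepsilon^2.$$

The proof is in Appendix B. The group follows the protocol honestly, and no collusion is involved when $S$ is one client. Combining the theorem with (2) and $\Lambda\le\log_2B$ gives the following.

**Corollary 1.** *Let $w_i=1/N$. Suppose that a protocol guarantees expected excess loss $\delta$ for its best model, and that a client $i<N$ uploads at most $B\ge2$ bits. On some instance, this client can list $2^{12}B$ models such that, with probability at least $0.9$, one has excess loss at most*
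$$C\kappa\Big(1+\frac N{\kappa-1}\Big)^2\,\delta\ln B.$$

### 5.3 The optimal reward gap

**Theorem 3 (Main result).** *Let $r\le\tau/13$, $B\ge B_0(r)^2$ and $2^{12}B\le M\le e^d$. Then*
$$\frac1{C(1+\beta)^2}\cdot\frac{\Lambda(B,M)}{\beta^2}\;\le\;\operatorname{Gap}(B,M)\;\le\;C(1+\beta)^2\cdot\frac{\Lambda(B,M)}{\beta^2}.$$
*In particular, $\operatorname{Gap}\asymp\Lambda/\beta^2$ with universal constants when $w(\kappa-1)\le1$. For every fixed $\kappa$, $\operatorname{Gap}\asymp\Lambda/w^2$ uniformly in $w$.*

The proof is in Appendix C. To interpret, the gap has two sources. The factor $1/w^2$ reflects that the data of a small group matter little, so that the server can afford to use them imprecisely. The factor $\Lambda$ is all that protocol design can add. Algorithm 1 obtains it with gradients alone, so for fixed $\kappa$ richer messages improve the gap by at most a constant factor.

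## 6 Conclusion & discussion

We have determined how far model rewards can be differentiated in FL. The answer is a feasibility constraint for mechanism design. A reward rule cannot be guaranteed if it asks for a gap above Theorem 3 for some group. Conversely, Algorithm 1 implements prescribed reward levels up to constants and the propagated error in Theorem 1.

The results have three limitations. First, the converse is a worst case over smooth, strongly convex losses. It does not apply to a class whose members can be uploaded in full within $B$ bits, and additional smoothness may allow larger gaps. Second, withholding is information-theoretic, and we do not claim that the list in Theorem 2 is efficiently computable. Encryption and trusted hardware therefore lie outside the theorem, which gives a reason to use them. Third, we have not optimized the constants or $B_0$, and the exact dependence on $\kappa$ remains open when $w(\kappa-1)$ is large.

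## A Proofs of Theorem 1 and Proposition 1

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and $\lambda=L-\mu$. The map $\theta\mapsto\nabla F_i(\theta)-L\theta$ is $\lambda$-Lipschitz, so $f_i$ is $(\kappa-1)$-Lipschitz. Define
$$s_j=(\kappa-1)\sigma_j\sqrt n=13(\kappa-1)r_j,\qquad\mu_j=\mu+\lambda\sum_{i<j}w_i,\qquad\eta=\frac{\min\{1,\beta\}\,r_J}{\kappa\rho\sqrt k}\le1.$$
The objective $G_j(\cdot;u)$ is $L$-smooth and $\mu_j$-strongly convex. Let $\theta_j(u)$ be its minimizer.

**Step 1: The training routine and part (c).** Let $a=R+\|u-\sum_{i<j}w_iP_i(u)\|$. Then $\|\nabla G_j(0;u)\|\le a$ and $\|\theta_j(u)\|\le a/\mu$.

Put $\zeta=\eta/(4\kappa)$. The server announces $a$. Clients round their gradients to a grid of spacing $\zeta a/\sqrt d$, and the server takes $\lceil\kappa\ln(1/\zeta)\rceil$ steps of size $1/L$. (If $a=0$, the routine returns zeros.) An exact step is a $(1-1/\kappa)$-contraction, so after $t$ steps the distance to $\theta_j(u)$ is at most $((1-1/\kappa)^t+\zeta)a/\mu$. Hence
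$$L\|\hat\theta_j(u)-\theta_j(u)\|\le\frac{\eta a}2,\qquad\big\|\hat f_j(u)-\nabla F_j(\theta_j(u))+L\theta_j(u)\big\|\le\eta a.\tag{6}$$

All iterates have norm at most $3a/\mu$, so all client gradients have norm at most $4\kappa a$. One run therefore costs each client at most $C\kappa d\ln^2(2\kappa d/\eta)$ bits. There are $J(T+1)+1\le3kN^3Q$ runs and $N$ clients. Substituting $\eta$ and using $(1+\ln k)^2\le Ck$ proves (c).

**Step 2: Part (a).** Clients $1,\dots,j$ take part only in stages $1,\dots,j$. Their view is a function of the instance, the hints $Y_1,\dots,Y_j$, the seeds and their own randomness. By (3), their list is independent of $Z_j$.

For a fixed $\theta$, the event $\operatorname{err}(\theta)\le r_j$ confines $Z_j$ to a ball of radius $\sqrt n/13$. A centered ball has the largest Gaussian measure, and $\Pr(\chi_n^2\le xn)\le(ex)^{n/2}$ for $x\le1$. The event thus has probability at most $(e/169)^{n/2}\le e^{-2n}\le M^{-2}$. A union bound over the list proves (a).

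**Step 3: The effect of earlier predictors.** Let $e_j(u)=\sum_{i<j}w_i(P_i(u)-f_i(u))$ and $E_j=\|e_j(U)\|_2$, so that $E_1=0$. By (4), $\nabla G_j(\theta^*(u);u)=e_j(u)$. Therefore
$$\|\theta_j(u)-\theta^*(u)\|\le\|e_j(u)\|/\mu_j.$$
Since $\nabla G_j$ vanishes at $\theta_j=\theta_j(u)$,
$$\|\nabla F(\theta_j)-u\|=\Big\|\sum_{i<j}w_i\big(\nabla F_i(\theta_j)-L\theta_j-P_i(u)\big)\Big\|\le\Big(1+\frac{\mu_j-\mu}{\mu_j}\Big)\|e_j(u)\|\le2\|e_j(u)\|.$$
Also $\|f_i(u)\|\le R+(\kappa-1)(R+\|u\|)$, so $a\le2\kappa(R+\|u\|)+\|e_j(u)\|$. Combining these bounds with (6) gives
$$\|\nabla F(\hat\theta_j(U))-U\|_2\le3E_j+2\eta\kappa\rho,\tag{7}$$
$$\|\hat f_j(U)-f_j(U)\|_2\le(\lambda/\mu_j+\eta)E_j+2\eta\kappa\rho.\tag{8}$$

**Step 4: The error of one predictor.** Condition on $Y_1,\dots,Y_j$ and the seeds of earlier stages. Then $f(z)=f_j(Y_j+\sigma_jz)$ and $\hat f(z)=\hat f_j(Y_j+\sigma_jz)$ are fixed functions. Let $\|\cdot\|_\gamma$ be the $L^2(\gamma_n)$ norm, let $\delta=\|\hat f-f\|_\gamma$, and let $\mathcal T$ be the orthogonal projection onto polynomials of degree less than $k$.

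The Jacobian of $f$ has $n$ columns, so its Frobenius norm is at most $s_j$. The Hermite coefficients therefore satisfy $\sum_\nu|\nu|\,\|f_\nu\|^2\le s_j^2$. This gives $\|f-\mathcal Tf\|_\gamma\le s_j/\sqrt k$ and $\|f-\mathbb Ef\|_\gamma\le s_j$.

Let $P(z)$ be the right side of (5). Given $z_0$, its mean is $\mathcal T\hat f$. Since $\|\mathcal K(\cdot,z)\|_\gamma^2=\mathcal K(z,z)$, its variance in $L^2(\gamma_n)$ is at most $(Q/T)\|\hat f-y_0\|_\gamma^2$. Averaging over $z_0$ yields
$$\mathbb E\|P-\mathcal T\hat f\|_\gamma^2\le\frac{2Q}T\|\hat f-\mathbb E\hat f\|_\gamma^2\le\frac{(s_j+\delta)^2}{kN^2}.$$
Splitting $P-f$ at $\mathcal T\hat f$ and $\mathcal Tf$, we obtain $(\mathbb E\|P-f\|_\gamma^2)^{1/2}\le2s_j/\sqrt k+(1+1/N)\delta$. By (3) and Minkowski's inequality, removing the conditioning gives
$$\|P_j(U)-f_j(U)\|_2\le\frac{2s_j}{\sqrt k}+\Big(1+\frac1N\Big)\|\hat f_j(U)-f_j(U)\|_2.\tag{9}$$

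**Step 5: Part (b).** The choice of $\eta$ ensures $4\eta\kappa\rho\le s_j/\sqrt k$. Since $1+\lambda w_j/\mu_j=\mu_{j+1}/\mu_j$, the bounds (8) and (9) give
$$E_{j+1}\le\Big(1+\frac1N\Big)(1+w_j)\frac{\mu_{j+1}}{\mu_j}E_j+\frac{3w_js_j}{\sqrt k}.$$
Each factor multiplying $E_j$ is at least one, and their product over $j\le J$ is at most $e^2\mu_{J+1}/\mu\le8(1+\beta)$. Hence
$$E_j\le\frac{24(1+\beta)}{\sqrt k}\sum_{i<j}w_is_i.$$

For $j=J+1$, part (b) follows from (7) and $\eta\kappa\rho\le\beta r_J/\sqrt k$.

For $j\le J$, the decoy $U'=Y_j+\sigma_jz_0$ has the same law as $U$ under the conditioning of Step 4. So (7) also holds with $U'$ in place of $U$. Adding $\|U'-U\|_2=13\sqrt2\,r_j$ and using $\eta\kappa\rho\le r_j$ proves (b). ∎

**Proof of Proposition 1.** Let $r$ be the stated level and $\sigma=13r/\sqrt n$. Every stage involving a member of $S$ uses $W$ only on $[0,\tau^2-\sigma^2]$, and nothing else is carried between epochs. Step 2 therefore applies unchanged. Convergence follows from Theorem 1(b) and strong convexity. ∎

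## B Proof of Theorem 2

### B.1 The Gaussian field and three lemmas

Let $\mathcal H$ be the real Hilbert space of functions $\varphi\in L^2(\gamma_d;\mathbb C)$ with $\varphi(-\omega)=\overline{\varphi(\omega)}$. The functions $\psi_\nu=\mathrm i^{|\nu|}h_\nu$, $\nu\in\mathbb N^d$, form an orthonormal basis. Define $\Phi(x)\in\mathcal H$ by $\Phi(x)(\omega)=e^{\mathrm i\langle\omega,x\rangle}$. Then
$$\Phi(x)=e^{-\|x\|^2/2}\sum_\nu\frac{x^\nu}{\sqrt{\nu!}}\psi_\nu,\qquad\langle\Phi(x),\Phi(y)\rangle=e^{-\|x-y\|^2/2}.\tag{10}$$

Let $\xi=(\xi_\nu)$ be independent standard Gaussians, with joint law $\mathsf P$. Write $\xi(\varphi)=\sum_\nu\xi_\nu\langle\varphi,\psi_\nu\rangle$. The field $g(x)=\xi(\Phi(x))$ is stationary and almost surely smooth. It satisfies $\partial_jg(x)=\xi(\partial_j\Phi(x))$ and $\nabla g(x)\sim\mathcal N(0,I_d)$.

**Lemma B.1 (Convex regularization).** *For each $K>0$ there is a convex function $H$, determined by $g$, with $2K$-Lipschitz gradient, such that for every fixed $x$,*
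$$\Pr\big(\nabla H(x)\ne\nabla g(x)+Kx\big)\le48\sqrt d/K.$$

**Lemma B.2 (Few directions are learned).** *Let $\mathsf P'$ be a law of $\xi$ with $h=\mathrm{KL}(\mathsf P'\|\mathsf P)<\infty$. There is a subspace $V\subset\mathcal H$ with $\dim V\le11h$ such that $\operatorname{Var}_{\mathsf P'}\xi(\varphi)\ge\frac12\operatorname{dist}(\varphi,V)^2$ for all $\varphi\in\mathcal H$.*

**Lemma B.3 (Covering theorem).** *Let $V\subset\mathcal H$ have dimension at most $D$, where $D\ge1$. Put $b=\ln(8D)$ and $A(V)=\{x:\operatorname{dist}(\Phi(x),V)^2\le1/2\}$. Then $A(V)$ can be covered*

*(a) by at most $4D$ balls of squared radius $2b$;*

*(b) for $64\le k\le2b$, by at most $\exp(4b\,e^{10b/k})$ balls of squared radius $k$.*

### B.2 Main argument

Fix a universal constant $p>0$ with $2p+14\sqrt{6p}\le10^{-5}$. Set
$$K=\frac{48\sqrt d}p,\qquad\ell=\frac{96}{p^2}\Big(1+\frac1\beta\Big)\varepsilon,\qquad L_w=\mu(1+\beta),\qquad\Delta=\frac1\mu-\frac1{L_w}.$$

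**Step 1: A random instance.** Draw $\xi$ independently of $U$ and take $H$ from Lemma B.1. Define $F$ through its convex conjugate
$$F^*(u)=\frac{\|u\|^2}{2L_w}+\frac{\Delta\ell^2}{2K}\Big(H(u/\ell)-\langle\nabla H(0),u/\ell\rangle\Big).$$
This function is $1/L_w$-strongly convex and $1/\mu$-smooth, with $\nabla F^*(0)=0$. By duality, $F$ is $\mu$-strongly convex and $L_w$-smooth, with $\nabla F(0)=0$. Set
$$F_i=\tfrac\mu2\|\cdot\|^2\quad(i\notin S),\qquad F_i=\tfrac\mu2\|\cdot\|^2+\tfrac1w\big(F-\tfrac\mu2\|\cdot\|^2\big)\quad(i\in S).$$
Since $L_w-\mu=w(L-\mu)$, this is a valid instance with $\sum_iw_iF_i=F$. Only the losses of $S$ depend on $\xi$. With $X=U/\ell$,
$$\theta^*(U)=\nabla F^*(U)=\frac U{L_w}+\frac{\Delta\ell}{2K}\big(\nabla H(X)-\nabla H(0)\big).$$

**Step 2: An accurate protocol predicts the field at $X$.** Let $\mathcal O$ consist of $U$, the outside's randomness and $\Pi$. Define
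$$Z=\nabla g(X)-\nabla g(0),\qquad\hat Z=\frac{2K}{\Delta\ell}\Big(\hat\theta-\frac U{L_w}\Big)-KX.$$
Note that $\hat Z$ is a function of $\mathcal O$.

By Lemma B.1, except with probability $2p$, we have $\hat Z-Z=\frac{2K}{\Delta\ell}(\hat\theta-\theta^*(U))$. By Markov's inequality, except with probability $p$, we have $\|\hat\theta-\theta^*(U)\|\le\varepsilon/(\mu\sqrt p)$. The choice of $\ell$ then gives
$$\Pr(\|\hat Z-Z\|^2>pd)\le3p.$$

Let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal O$. Then $\Pr(\|Z-Z'\|^2>4pd)\le6p$. Since $\mathbb E\|\nabla g(x)\|^4\le3d^2$, we also have $(\mathbb E\|Z-Z'\|^4)^{1/2}\le28d$. By Cauchy–Schwarz,
$$\sum_{j=1}^d\mathbb E\operatorname{Var}(Z_j\mid\mathcal O)=\tfrac12\mathbb E\|Z-Z'\|^2\le(2p+14\sqrt{6p})\,d.$$
Fix a coordinate $j$ with $\mathbb E\operatorname{Var}(Z_j\mid\mathcal O)\le10^{-5}$.

**Step 3: The transcript determines a small subspace.** The two parties start with independent private variables. Each message is a function of the sender's private variables and of earlier messages. By induction, the private variables stay independent given the transcript. So the law of $\xi$ given $\mathcal O$ equals its law $\mathsf P_\Pi$ given $\Pi$ alone.

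Given $U$ and the outside's randomness, $\Pi$ is determined by the $B$ uploaded bits. Hence
$$\mathbb E\,\mathrm{KL}(\mathsf P_\Pi\|\mathsf P)=I(\xi;\mathcal O)\le B\ln2.$$
Apply Lemma B.2 to $\mathsf P_\Pi$, and let $V_\Pi$ be the span of the resulting subspace and $\partial_j\Phi(0)$. With probability at least $0.99$,
$$\dim V_\Pi\le1100B\ln2+1\le D:=2^{10}B.$$

Because $Z_j=\xi(\partial_j\Phi(X)-\partial_j\Phi(0))$, Step 2 gives $\mathbb E\operatorname{dist}(\partial_j\Phi(X),V_\Pi)^2\le2\cdot10^{-5}$. So $\operatorname{dist}(\partial_j\Phi(X),V_\Pi)\le0.1$ with probability at least $0.99$.

**Step 4: From derivatives to values.** The map $\mathcal J\varphi=-\mathrm i\operatorname{sgn}(\omega_j)\varphi$ is an isometry of $\mathcal H$, and $\mathcal J\partial_j\Phi(x)=|\omega_j|\Phi(x)$. With $c=\mathbb E|\omega_j|=\sqrt{2/\pi}$, we have $\|\Phi(x)-c|\omega_j|\Phi(x)\|^2=1-2/\pi$. On the events of Step 3,
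$$\operatorname{dist}(\Phi(X),\mathcal JV_\Pi)\le\sqrt{1-2/\pi}+0.1c<0.69<1/\sqrt2.$$
Thus, with probability at least $0.98$, both $\dim\mathcal JV_\Pi\le D$ and $X\in A(\mathcal JV_\Pi)$.

**Step 5: Concluding the proof.** We claim that any $A(V)$ with $\dim V\le D$ is covered by $M$ balls of squared radius $64+840\Lambda$, where $\Lambda=\Lambda(B,M)$. Here $b=\ln(8D)\le14\ln B$ and $4D\le M$. Put $y=\ln M/(4b)$, so that $\ln M/\ln B\le56y$.

- If $y<e$, then $\ln(1+\ln M/\ln B)\le6$. Lemma B.3(a) gives squared radius $2b\le168\Lambda$.
- If $y\ge e$, let $k=\max\{64,10b/\ln y\}$. Since $1+56y\le y^6$, we have $k\le64+840\Lambda$. If $k>2b$, use Lemma B.3(a). Otherwise Lemma B.3(b) gives at most $e^{4by}=M$ balls.

The group computes such a cover of $A(\mathcal JV_\Pi)$ from $\Pi$, and lists $\theta^*(\ell x)$ for each center $x$. It can do so because its own losses determine $F$. As $\operatorname{err}(\theta^*(\ell x))=\ell\|x-X\|$, with probability at least $0.98$ some listed model has
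$$\operatorname{err}^2\le\ell^2(64+840\Lambda).$$
This probability is an average over $\xi$, so it is at least $0.9$ for some fixed instance. ∎

### B.3 Deferred proofs of Lemmas

**Proof of Lemma B.1.** Define
$$\Omega(x)=\sup_{y\ne x}\frac{|g(y)-g(x)-\langle\nabla g(x),y-x\rangle|}{\|y-x\|^2}.$$
We first show that $\mathbb E\,\Omega(x)\le24\sqrt d$. By stationarity, take $x=0$.

We use the following form of the Sudakov–Fernique inequality. Let $(X_t)$ be a centered Gaussian process, indexed by a subset of a Euclidean space, that vanishes at some point and satisfies $\|X_t-X_{t'}\|_2\le c\|t-t'\|$. Then $\mathbb E\sup_t|X_t|\le2c\,\mathbb E\sup_t\langle G,t\rangle$, where $G$ is a standard Gaussian vector.

For $\|y\|\le1$, Taylor's formula bounds the ratio in $\Omega(0)$ by $\frac12\sup_{\|z\|,\|v\|\le1}|v^\top\nabla^2g(z)v|$. This process is $\xi$ applied to $-\langle\omega,v\rangle^2e^{\mathrm i\langle\omega,z\rangle}$. Its increments have $L^2$ norm at most
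$$\sqrt{15}\,\|z-z'\|+2\sqrt3\,\|v-v'\|\le6\|(z,v)-(z',v')\|.$$
So this range contributes at most $12\sqrt d$ in expectation.

For $2^q\le\|y\|\le2^{q+1}$ with $q\ge0$, use $\|g(y)-g(y')\|_2\le\|y-y'\|$ and $\mathbb E\|\nabla g(0)\|\le\sqrt d$. This shell contributes at most $3\cdot2^{q+1}\sqrt d/4^q$. Summing over $q$ gives another $12\sqrt d$.

Let $\mathcal E=\{x:\Omega(x)\le K/2\}$. By Markov's inequality, $\Pr(x\notin\mathcal E)\le48\sqrt d/K$. If $\mathcal E$ is empty, set $H=0$. Otherwise define, for $x\in\mathcal E$,
$$a_x(y)=g(x)+\langle\nabla g(x),y-x\rangle-\tfrac K2\|y-x\|^2+\tfrac K2\|y\|^2,\qquad q_x(y)=a_x(y)+K\|y-x\|^2.$$
Each $a_x$ is affine, and $a_x\le g+\frac K2\|\cdot\|^2\le q_{x'}$ for all $x,x'\in\mathcal E$.

The function $\Psi=\sup_{x\in\mathcal E}q_x^*$ satisfies $q_x^*\le\Psi\le a_x^*$, so it is proper. It is closed and $1/(2K)$-strongly convex, because each $q_x^*$ is. Hence $H=\Psi^*$ is convex with $2K$-Lipschitz gradient, and $a_x\le H\le q_x$. The two bounds agree to first order at $x$, so $\nabla H(x)=\nabla g(x)+Kx$ on $\mathcal E$. ∎

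**Proof of Lemma B.2.** For a unit vector $\varphi$, the variational formula for relative entropy gives
$$\tfrac14\mathbb E_{\mathsf P'}\xi(\varphi)^2\le h+\ln\mathbb E_{\mathsf P}e^{\xi(\varphi)^2/4}=h+\tfrac12\ln2.$$
So $\operatorname{Var}_{\mathsf P'}\xi(\varphi)=\langle\varphi,\Sigma\varphi\rangle$ for a bounded positive operator $\Sigma$. Let $V$ be its spectral subspace for $[0,1/2]$. The variance bound is then immediate.

Let $\varphi_1,\dots,\varphi_q\in V$ be orthonormal. Under $\mathsf P$ the variables $\xi(\varphi_i)$ are independent standard Gaussians, so $h$ is at least the sum of their marginal divergences. A law with variance $v\le1/2$ has divergence at least $\frac12(v-1-\ln v)\ge\frac12(\ln2-\frac12)>\frac1{11}$ from $\mathcal N(0,1)$. Thus $q\le11h$. ∎

**Proof of Lemma B.3.** Write $A=A(V)$ and let $P_V$ be the orthogonal projection onto $V$. Then $\|P_V\Phi(x)\|^2\ge1/2$ on $A$.

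Suppose that $v_1,\dots,v_q\in\mathcal H$ have norm at most $1$ and pairwise inner products at most $e^{-b}=1/(8D)$ in absolute value. Their Gram matrix has operator norm at most $1+q/(8D)$, and so does $\sum_iv_i\otimes v_i$. Taking the trace on $V$ gives
$$\sum_{i=1}^q\|P_Vv_i\|^2\le D+q/8.\tag{11}$$

*Part (a).* Take $q$ points of $A$ with pairwise squared distances above $2b$. By (10) and (11), $q/2\le D+q/8$, so $q\le4D$. A maximal such family gives the cover.

*One refinement step.* Let $s\ge64$ and $\delta=e^{-4b/s}$. We claim that the part of $A$ in any ball of squared radius $s$ is covered by $17D$ balls of squared radius $s(1-\delta^2/2)$.

Multiplication by $e^{-\mathrm i\langle\omega,x_0\rangle}$ is an isometry of $\mathcal H$ that maps $\Phi(x)$ to $\Phi(x-x_0)$. We may therefore assume that the ball is centered at $0$. One ball at $0$ covers the points with $\|x\|^2<s/2$. It remains to cover
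$$A'=\{x\in A:s/2\le\|x\|^2\le s\}.$$

Let $\Phi_l(x)$ be the part of (10) with $|\nu|=l$. By the multinomial theorem,
$$\|\Phi_l(x)\|^2=e^{-\|x\|^2}\frac{\|x\|^{2l}}{l!},\qquad\langle\Phi_l(x),\Phi_l(y)\rangle=\cos^l\!\angle(x,y)\,\|\Phi_l(x)\|\,\|\Phi_l(y)\|.$$
Put $\Phi^+=\sum_{l\ge s/4}\Phi_l$. A Poisson variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. For $x\in A'$ this gives $\|\Phi(x)-\Phi^+(x)\|^2\le e^{-4}$, and hence
$$\|P_V\Phi^+(x)\|\ge2^{-1/2}-e^{-2}>\tfrac12.$$

If $|\cos\angle(x,y)|\le\delta$, then Cauchy–Schwarz gives $|\langle\Phi^+(x),\Phi^+(y)\rangle|\le\delta^{s/4}=e^{-b}$. By (11), a family of $q$ points of $A'$ with pairwise $|\cos|\le\delta$ satisfies $q/4\le D+q/8$, so $q\le8D$.

Take a maximal such family $x_1,\dots,x_q$. Every $x\in A'$ then satisfies $\langle x,v\rangle\ge\delta\sqrt{s/2}$ for one of the at most $16D$ unit vectors $v=\pm x_i/\|x_i\|$. For this $v$,
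$$\big\|x-\delta\sqrt{s/2}\,v\big\|^2\le s-\delta^2s/2.$$
This proves the claim.

*Part (b).* Start from the cover in (a), and refine all balls while their squared radius exceeds $k$. Put $t=b/k\ge1/2$. Every step has $\delta^2\ge e^{-8t}$, so the number of steps is at most
$$1+2e^{8t}\ln(2t)\le e^{8t}(4t-1)\le e^{10t}.$$
Since $17D\le e^{2b}$, the final number of balls is at most $(17D)^{1+e^{10t}}\le\exp(4b\,e^{10t})$. ∎

## C Proof of Theorem 3

**Upper bound.** Since $\ln M\le d\le B$ and $\ln B\ge1$, we have $\Lambda\ge\ln B/\ln(1+B)\ge1/2$. By Theorem 2, an $\varepsilon$-accurate protocol that $(r,M)$-withholds from $S$ must satisfy $r^2\le C(1+1/\beta)^2\Lambda\,\varepsilon^2$.

**Lower bound.** Relabel the clients so that $S=[J]$. Run Algorithm 1 with $r_1=\dots=r_J=r$ and
$$k=\max\{1,\lfloor\Lambda/50\rfloor\}\ge\Lambda/100.$$
The assumption $r\le\tau/13$ ensures $\sigma_1\le\tau$. By Theorem 1, the protocol $(r,M)$-withholds from $S$ and is $\varepsilon$-accurate with $\varepsilon=C(1+\beta)\beta r/\sqrt k$. This gives the claimed gap.

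It remains to check the upload. As $B_0(r)\le\sqrt B$, it suffices to show that $k^2Q\le\sqrt B$. This is clear for $k=1$.

Otherwise $k\le\Lambda/50\le n\le2\ln M$. Put $x=\ln M/\ln B\ge1$. We use $k^2\le e^k$, $Q\le(2en/k)^k$, and the fact that $k\mapsto k\ln(4e^2\ln M/k)$ is increasing in this range:
$$\ln(k^2Q)\le k\ln\frac{4e^2\ln M}k\le\frac\Lambda{50}\ln\big(200e^2\,x\ln(1+x)\big)\le\frac{13}{50}\Lambda\ln(1+x)=\frac{13}{50}\ln B.$$
The last inequality uses $\ln(200e^2)\le11\ln2$ and $x\ln(1+x)\le(1+x)^2$. Hence $k^2Q\le\sqrt B$. ∎
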